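# Undirected Multicommodity Capacitated Network Design: An Exact Formulation and Algorithm for Bounded Demand, and an Approximation Scheme for a Fixed Number of Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider network design on an undirected graph with $K$ commodities, splittable flows, no flow costs, and capacity sold in batches of $C$ units. Let $b$ be the number of batches needed for the traffic that starts or ends at a terminal, summed over the terminals. We prove that some optimal solution consists of shortest paths among the terminals and at most $(2b)^{b^3}$ other nodes. For every fixed $b$, this gives a polynomial algorithm, and a linear program of polynomial size that projects onto the convex hull of the feasible capacity vectors. For every fixed $K$ and arbitrary demands, it gives a polynomial time approximation scheme. Unless FPT = W[1], the exponent cannot be made independent of $b$ in the exact algorithm, or of both $K$ and the accuracy in the scheme. We also show that Sastry's characterization of optimal solutions for two commodities fails in one of its four cases.

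**Key words and phrases:** capacitated network design, network loading, multicommodity flow, integer optima, approximation scheme

## 1 Introduction

This paper concerns capacitated network design with several commodities, also called network loading. Magnanti, Mirchandani and Vachani [10] described the polyhedra of the single arc and three node problems. Chopra, Gilboa and Sastry [2] treated one commodity with flow costs, and Sastry [13] treated two commodities without capacities. If all the demands together fit in one batch, the problem is the Steiner forest problem, which the method of Dreyfus and Wagner [4] solves in polynomial time for a fixed number of terminals.

Our starting point is Sastry's paper [12] on two capacitated commodities. Its main theorem states that an *independent*, *shared* or *star* solution is always optimal, and an algorithm and a linear program are derived from it. That theorem is correct in three of its four cases, but Example 1 below refutes the remaining one. We replace it by a characterization that holds for any number of commodities.

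The problem **CMC** is defined on a connected undirected graph $G=(N,A)$ with $n$ nodes and $m$ arcs. For $k=1,\dots,K$, commodity $k$ must send $d_k>0$ units from $s_k$ to $t_k\ne s_k$, and may use several paths. Each batch of $C$ units of capacity on arc $(i,j)$ costs $w_{ij}\ge0$. All data are rational.

**Problem CMC**

$$\text{Min}\sum_{(i,j)\in A}w_{ij}y_{ij}$$

subject to

$$
\begin{aligned}
\sum_j(x^k_{ji}-x^k_{ij})&=\begin{cases}-d_k&i=s_k\\ d_k&i=t_k\\ 0&\text{otherwise}\end{cases}\\
\sum_k(x^k_{ij}+x^k_{ji})&\le Cy_{ij}\\
x,y&\ge0,\quad y\text{ integer.}
\end{aligned}
$$

Let $OPT$ be the optimal value, and let $T$ be the set of *terminals*, that is, of sources and sinks. Define

$$b_t=\Big\lceil\frac1C\sum_{k:\,t\in\{s_k,t_k\}}d_k\Big\rceil,\qquad b=\sum_{t\in T}b_t,\qquad F(b)=(2b)^{b^3}.$$

Thus $|T|\le b\le2\sum_k\lceil d_k/C\rceil$. We prove the following.

- Some optimal solution consists of shortest paths among the terminals and at most $F(b)$ other nodes (Theorem 1).
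- For fixed $b$, **CMC** has a polynomial algorithm and an exact linear formulation of polynomial size (Theorems 2 and 4).
- For fixed $K$ and $\varepsilon>0$, and arbitrary demands, a solution of cost at most $(1+\varepsilon)OPT$ can be found in polynomial time (Theorem 3).
- Unless FPT = W[1], neither running time can be improved to a function of the fixed parameters times a polynomial of constant degree (Theorem 5).

We know of no published result of the first three kinds for $K\ge3$. For $K=2$, the published argument rests on the case that fails.

The closest structural result is due to Seymour [14]. He bounded the size of a contraction-minimal infeasible flow problem with unit demands and capacities by a function of the number of commodities. We share with that work the idea that a large graph with little traffic has a part that can be contracted. Chuzhoy [3] contracts clusters to obtain flow sparsifiers whose size depends on the capacity at the terminals, at a constant loss in congestion. Krauthgamer and Mosenzon [9] show that exact flow sparsifiers have no size bound in terms of the number of terminals alone. These results concern routability. Here a contracted set must also be placed at a node of $G$ at no extra cost.

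An appeal to the immersion theorem of Robertson and Seymour [11] would give at best an unspecified bound for each separate demand vector. Our algorithms need one bound for the infinitely many demand vectors with the same $b$. Bounding the number of branch points and then enumerating their positions is a standard plan, used for instance by Hamm, Jansen and Motiei [7] for cable trees. Related parameterized results for connectivity requirements are in [5].

Section 2 gives the characterization, Section 3 the algorithms, and Section 4 the formulation. Section 5 treats the hardness result and related problems, and Section 6 concludes.

## 2 Characterizing Optimal Solutions

Let $a(i,j)$ be the shortest path distance in $G$ under the costs $w$, and let $D_k=a(s_k,t_k)$.

A *layout* consists of a loopless multigraph $H$ and a *placement* $\varphi$. The vertices of $H$ are the terminals and a set $U$ of *junctions*, and its edges are called *links*. We require that

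- terminal $t$ has exactly $b_t$ links, and no link joins two terminals;
- all demands can be routed simultaneously in $H$ when every link has capacity $C$.

The placement maps each terminal to itself and each junction to a node of $G$. It need not be injective. A link $uv$ has *length* $\ell(uv)=a(\varphi(u),\varphi(v))$, and the length of the layout is the sum of its link lengths.

**Lemma 1** *The least length of a layout is $OPT$. Installing one batch along a shortest path for each link turns a layout into a feasible solution whose cost is the length of the layout.*

**Proof**

A routing in $H$ becomes a routing along walks in $G$, in which each link uses its own batches. This proves the second statement.

Conversely, let $y$ be feasible. Define $H(y)$ by placing one junction at every node of $G$, joining junctions $i$ and $j$ by $y_{ij}$ links, and joining each terminal $t$ to the junction at $t$ by $b_t$ links. These last links have length zero and can carry all traffic that starts or ends at $t$. So $H(y)$ is a layout of length at most $w\cdot y$. □

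To *merge* a set $X\subseteq U$ at a node $i$, delete the links inside $X$, identify $X$ to a single junction, and place it at $i$. The result is again a layout. Indeed, terminal degrees do not change, and each flow path becomes a walk that uses a subset of its former links.

Up to Theorem 1, let $H$ be a layout of length $OPT$ with as few junctions as possible. A nonempty set $X\subseteq U$ is *connected* if the induced graph $H[X]$ is connected. We write

- $\partial X$ for the set of links with exactly one end in $X$, and $e_X$ for that end of a link $e\in\partial X$;
- $\ell(X)$ for the total length of the links of $H[X]$;
- $\rho_X$ for the shortest path distance within $H[X]$.

**Lemma 2** *If $X$ is connected, $|X|\ge2$ and $v\in X$, then*

$$\ell(X)<\sum_{e\in\partial X}\rho_X(v,e_X).\tag{1}$$

**Proof**

Merge $X$ at $\varphi(v)$. This saves $\ell(X)$. By the triangle inequality, each $e\in\partial X$ grows by at most $a(\varphi(v),\varphi(e_X))\le\rho_X(v,e_X)$. The new layout has fewer junctions, so it must be strictly longer. □

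**Corollary 1** *Every link between two junctions has positive length. If $X$ is connected and $|X|\ge2$, then $|\partial Q|\ge3$ for every connected $Q\subseteq X$.*

**Proof**

The two ends of a link of length zero would violate (1).

Suppose $|\partial Q|\le2$. If $|Q|\ge2$, take $v=e_Q$ for some $e\in\partial Q$, or any $v\in Q$ if $\partial Q$ is empty. The right side of (1) for $Q$ is then at most the length of one path in $H[Q]$, a contradiction. If $Q=\{u\}$, then $u$ has a neighbour $v\in X$, and at most one link of $\partial\{u,v\}$ ends at $u$. So $\{u,v\}$ violates (1). □

Let $X$ be connected, with $|\partial X|=c\ge3$. Call $Z\subseteq X$ *full* in $X$ if $|\partial Y|\ge c$ whenever $Z\subseteq Y\subseteq X$. By Menger's theorem, there are then $c$ link-disjoint paths that start in $Z$, run inside $X$, and end with the $c$ links of $\partial X$. Put

$$\theta=2c^3,\qquad p=c(c-1)/2.$$

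The next lemma limits the number of nested cuts of size $c$. A long sequence of such cuts would leave room to rearrange the $c$ paths until some set violates (1).

**Lemma 3** *Let $Y_0\subsetneq Y_1\subsetneq\dots\subsetneq Y_M\subseteq X$, where $Y_0$ is full in $X$ and $|\partial Y_i|=c$ for all $i$. Then $M<\theta^p$.*

**Proof**

Suppose $M\ge\theta^p$. Take $c$ link-disjoint paths from $Y_0$ as above, and call them *lanes*. Every lane crosses every $\partial Y_i$. Since $|\partial Y_i|=c$, each lane crosses it exactly once, and all its links belong to lanes.

Call the sets $Y_i\setminus Y_{i-1}$ *rings*. A lane visits rings in increasing order, and its vertices in any union of consecutive rings form a subpath, possibly empty. Only lane links leave a ring.

*Step 1: bridges.* A *bridge* between two distinct lanes is a path inside one ring that joins a vertex of one lane to a vertex of the other and has no lane link. It may be a single vertex. We use the following fact twice.

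$(*)$ Let $S$ be a set of lanes, and let $Q$ be a connected subset of a union of rings. If $Q$ meets a lane in $S$ and a lane outside $S$, then $Q$ contains a bridge between a lane in $S$ and a lane outside $S$.

To see this, take a path in $H[Q]$ with the fewest links that joins a lane in $S$ to a lane outside $S$. If it contained a link of any lane, it could be shortened at one end or the other. So it has no lane link, and therefore stays in one ring.

Let $Q$ be a component of a ring. Then $\partial Q$ consists of two links for each lane that meets $Q$. By Corollary 1, at least two lanes meet $Q$. By $(*)$, every ring contains a bridge.

*Step 2: a stretch in which the same bridges recur.* For an interval $I$ of rings, let $\Gamma(I)$ be the set of pairs of lanes that have a bridge in $I$. Then $1\le|\Gamma(I)|\le p$.

Start with an interval $I$ of $\theta^p$ rings, and divide it into $\theta$ equal consecutive *blocks*. If some block $I'$ has $\Gamma(I')\ne\Gamma(I)$, replace $I$ by $I'$ and repeat. Each replacement reduces $|\Gamma(I)|$, so there are at most $p-1$ replacements. We end with $\theta$ consecutive blocks that all have the same set $\Gamma$. Let $V$ be their union.

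View $\Gamma$ as a graph on the lanes, and let $S$ be a component of it with $\sigma\ge2$ lanes. Each lane of $S$ meets every block. The parts of these lanes in $V$, and the bridges between them in $V$, lie in one component $Q$ of $H[V]$. By $(*)$, no other lane meets $Q$.

Hence $|Q|\ge2$, and $\partial Q$ consists of the $2\sigma$ links by which the lanes of $S$ enter and leave $V$. For $g\in S$, let $\alpha_g$ and $\omega_g$ be the first and last vertices of lane $g$ in $V$. Let $v_g$ be its last vertex in the first $c^3$ blocks.

*Step 3: a violation of (1).* We construct a walk from $\alpha_g$ to $v_h$ for all $g,h\in S$, by moving tokens. Put $\sigma$ tokens at each $\alpha_g$, labelled $(g,h)$ for $h\in S$. The tokens on a lane move forward together.

If $\{g,g'\}\in\Gamma$, we can use one block to make an *exchange* between these lanes. The tokens of the two lanes advance to the ends of a bridge in that block, and one chosen token from each lane crosses to the other. Every lane still holds $\sigma$ tokens.

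Two tokens on any two lanes of $S$ can trade lanes in at most $2\sigma-3$ exchanges, with all other tokens ending on the lanes where they were. Carry the first token along a path of $\Gamma$, exchanging it with one token on each intermediate lane and finally with the second token. Then carry the second token back, exchanging it with the same intermediate tokens.

Trade $(g,h)$ with $(h,g)$ for every pair of distinct lanes of $S$. This takes at most $\binom\sigma2(2\sigma-3)\le c^3$ exchanges, which we make in successive blocks. Now lane $h$ holds all tokens $(g,h)$, and we advance them to $v_h$. Each lane link used is traversed by $\sigma$ tokens. We use at most one bridge in each block, so each other link is traversed at most $2\le\sigma$ times.

Do the same backwards through the last $c^3$ blocks. This gives a walk from $\omega_g$ to $v_h$ for all $g,h\in S$. These walks use only lane links after the vertices $v_h$, and bridges in the last $c^3$ blocks. So they share no link with the first family. All the walks lie in $H[Q]$, and therefore

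$$\sum_{h\in S}\ \sum_{e\in\partial Q}\rho_Q(v_h,e_Q)=\sum_{g,h\in S}\big(\rho_Q(v_h,\alpha_g)+\rho_Q(v_h,\omega_g)\big)\le\sigma\,\ell(Q).$$

Thus $Q$ and some $v_h$ violate (1). □

We now bound the size of a connected set by induction on its boundary. The use of (1) to control the cuts around a vertex is a discrete counterpart of the monotonicity formula for stationary networks [1].

**Lemma 4** *If $X$ is connected and $|\partial X|=c\ge1$, then $|X|\le F(c)$.*

**Proof**

We use induction on $c$. We may assume $|X|\ge2$, so that $c\ge3$ by Corollary 1. We shall cover $X$ by a bounded number of connected sets that are not full.

No single junction $v$ is full in $X$. Otherwise the $c$ link-disjoint paths from $v$ would give $\ell(X)\ge\sum_{e\in\partial X}\rho_X(v,e_X)$, contrary to (1). On the other hand, $X$ itself is full. Choose a connected subgraph of $H[X]$ of least total length $L$ whose vertex set $Z$ is full. By Corollary 1, $L>0$.

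Fix $v\in Z$, and define

$$f(x)=\rho_X(v,x),\quad R=\max_{x\in X}f(x),\quad X_r=\{x\in X:f(x)\le r\},\quad\beta(r)=|\partial X_r|.$$

Let $W$ be the sum of $\ell(xx')-|f(x)-f(x')|$ over the links $xx'$ of $H[X]$. Every term of this sum is nonnegative.

A link $xx'$ of $H[X]$ with $f(x)\le f(x')$ lies in $\partial X_r$ exactly when $f(x)\le r<f(x')$. A link $e\in\partial X$ lies in $\partial X_r$ exactly when $r\ge f(e_X)$. Hence

$$\int_0^R\beta(r)\,dr=\ell(X)-W+\sum_{e\in\partial X}\big(R-f(e_X)\big),$$

and (1) gives

$$W+\int_0^R(\beta(r)-c)\,dr<0.\tag{2}$$

If $r\ge L$, then $X_r$ contains $Z$, so $X_r$ is full and $\beta(r)\ge c$. Call $r$ *tight* if $L\le r<R$ and $\beta(r)=c$. Let $I$ be the set of values in $[0,R)$ that are not tight, and let $|I|$ be its measure.

The integrand in (2) is at least $-c$ below $L$, at least $1$ on the rest of $I$, and zero at tight values. So the part of $I$ above $L$ has measure less than $cL$, and $|I|<(c+1)L$. Using (2) again,

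$$W+\int_I\beta(r)\,dr<c|I|<c(c+1)L.\tag{3}$$

The sets $X_r$ with $r$ tight are nested and full, and each has $c$ boundary links. By Lemma 3, there are at most $\theta^p$ distinct such sets. Delete their boundary links from $H[X]$. This leaves at most $c\theta^p+1$ components. A remaining link lies in $\partial X_r$ only for $r\in I$, so by (3) the remaining links have total length less than $c(c+1)L$.

A component of total length $\lambda$ has a walk of length at most $2\lambda$ through all its vertices. Group the vertex visits of this walk by the integer part of the distance travelled divided by $L$. This gives at most $2\lambda/L+1$ subwalks, each shorter than $L$. Altogether, the number of subwalks needed to cover $X$ is at most

$$2c(c+1)+c\theta^p+1\le(c+1)\theta^p\le(2c)^{3p+1}.$$

By the choice of $L$, the vertex set of such a subwalk is not full. It therefore lies in a set $Y\subseteq X$ with $|\partial Y|<c$. Replace $Y$ by its component containing the subwalk. The boundary does not grow, and it is nonempty by Corollary 1. By induction, $|Y|\le F(c-1)$. Since $3p+1\le c^3-(c-1)^3$,

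$$|X|\le(2c)^{3p+1}(2c)^{(c-1)^3}\le F(c).\qquad\square$$

**Theorem 1** *Every instance of* **CMC** *has a layout of length $OPT$ with at most $F(b)=(2b)^{b^3}$ junctions. Hence some optimal capacity vector is a sum of shortest paths whose ends lie among the terminals and at most $F(b)$ other nodes.*

**Proof**

Let $X_1,\dots,X_q$ be the components of $H[U]$, and let $c_i=|\partial X_i|$. Each $c_i$ is positive, since otherwise $X_i$ could be deleted. The sets $\partial X_i$ partition the links at the terminals, so $\sum_ic_i=b$. As $F(c)/c$ is increasing, Lemma 4 gives $|U|\le\sum_iF(c_i)\le F(b)$. The second statement follows from Lemma 1. □

We now return to two commodities. Write $d_k=\mu_kC+r_k$, with $\mu_k$ an integer and $0<r_k\le C$. The three types of solution in [12] install the following batches.

- *Independent:* $\mu_k+1$ shortest paths for each commodity $k$.
- *Shared:* $\mu_k$ shortest paths for each $k$, and the union of an $s_1$–$t_1$ path and an $s_2$–$t_2$ path that meet.
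- *First star* (when $\mu_1\ge1$): $\mu_1-1$ and $\mu_2$ shortest paths for the two commodities, a tree containing $s_1,t_1,s_2$, and a tree containing $s_1,t_1,t_2$. The two trees are paid for separately. The *second star* interchanges the commodities.

Shared and star solutions are used only when $r_1+r_2\le C$. Theorem 2(ii) of [12] asserts that one of these types is optimal when $r_1+r_2\le C$ and $\mu_1,\mu_2\ge1$. The following graph refutes this for every such pair of demands.

**Example 1**

Take the $3\times3$ grid, with cost 2 on the eight outer arcs and cost 1 on the four inner arcs.

```
 s1 --2-- o --2-- t2
 |        |        |
 2        1        2
 |        |        |
 o  --1-- o --1--  o
 |        |        |
 2        1        2
 |        |        |
 s2 --2-- o --2-- t1
```

Here $D_1=D_2=6$. Put $\mu=\mu_1+\mu_2$. Install one batch on every arc, at cost 20. Commodity $k$ sends $C/2$ units on each of two arc-disjoint shortest paths through the centre, and $r_k/2$ units along each half of the outer cycle. Each inner arc carries $C$. Each outer arc carries $C/2+(r_1+r_2)/2\le C$. Send the other $(\mu_k-1)C$ units on shortest paths with their own batches. The total cost is $20+6(\mu-2)=6\mu+8$.

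A connected subgraph containing $j\ge3$ corners costs at least $2j+2$. It needs a separate outer arc at each of these corners. These arcs reach at least two side midpoints, so it also needs another outer arc or two inner arcs.

Hence a shared solution costs at least $6\mu+10$, and a star solution at least $6(\mu-1)+16=6\mu+10$. The independent solution costs $6\mu+12$. None of them is optimal. The algorithm of [12] therefore misses the optimum, and so does the linear program of [12], whose value is shown there to equal that of the algorithm.

**Remark 1** The other cases of the theorem in [12] are correct. We use Hu's theorem [8]: two demands can be routed in an undirected network if and only if every cut has capacity at least the total demand it separates. In particular, the star solutions are feasible when $r_1+r_2\le C$.

Suppose $r_1+r_2>C$. A feasible $y$ has at least $\mu_k+1$ batches in every cut separating pair $k$, and at least $\mu_1+\mu_2+2$ in every cut separating both pairs. So it can carry the demands $(\mu_k+1)C$, and costs at least as much as the independent solution.

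Suppose $r_1+r_2\le C$ and, by symmetry, $\mu_2=0$. A feasible $y$ contains $\mu_1+1$ paths from $s_1$ to $t_1$ with no batch in common, and a path $Q$ from $s_2$ to $t_2$. If $Q$ meets none of the former paths, the independent solution is no more expensive than $y$. Otherwise, keep only the parts of $Q$ before its first and after its last meeting with them. If these two meetings are on the same path we obtain a shared solution, and if not a first star, after replacing the other paths by shortest ones.

## 3 Algorithm

Let $\mathcal L$ be the set of layouts with junction set $\{1,\dots,u\}$ for some $u\le F(b)$, and with at most $b$ links between any two vertices. This set does not depend on $w$.

**Theorem 2** *Problem* **CMC** *can be solved in time $g(b)\,n^{F(b)}$ times a polynomial in the input length, for a computable function $g$. In particular, it is polynomially solvable for every fixed $b$.*

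**Proof**

In a layout, the flow can be routed on simple paths, and its total value is at most $bC$. So more than $b$ parallel links are never needed. By Theorem 1, $\mathcal L$ contains a layout of length $OPT$.

Since $|T|\le b$, the number of candidate multigraphs is bounded by a computable function of $b$. Test each for routability by linear programming. For each one that passes, try its at most $n^{F(b)}$ placements. Convert the shortest layout found into a solution by Lemma 1. □

For arbitrary demands, we solve the small commodities exactly and send the large ones on shortest paths. A division into small and large demand is used for one commodity in [2]. With several commodities, we must also bound what the small ones can gain from the batches of the large ones.

For a set $J$ of commodities, let $b(J)$ be the parameter $b$ of the instance restricted to $J$. Let $OPT(J,u)$ be its optimal value under arc costs $u$. Both are zero if $J$ is empty. Define the node potentials

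$$\pi_k(i)=\min\{a(s_k,i),D_k\},$$

where distances still refer to $w$.

**Lemma 5** *Let $J$ be a set of commodities and let $k$ be any commodity. Suppose $0\le u\le w$, $u'\ge0$, and $u_{ij}\le u'_{ij}+|\pi_k(i)-\pi_k(j)|$ on every arc. Then*

$$OPT(J,u)\le OPT(J,u')+b(J)D_k.$$

**Proof**

If $D_k=0$, then $u\le u'$ and the claim is clear. Otherwise let $y$ be optimal for $J$ under $u'$, and form the layout $H(y)$ of Lemma 1. Identify its junctions with the nodes of $G$. Give each link the costs $u$ and $u'$ of its arc, and give the links at terminals cost zero.

Let $B=\{i:\pi_k(i)<D_k\}$. Choose a set $X$ of junctions containing $B$ with $c=|\partial X|$ as small as possible. The set of all junctions is a candidate, so $c\le b(J)$. By Menger's theorem, there are $c$ link-disjoint paths from $B$ to the terminals, each with only its first vertex in $B$. Each uses exactly one link of $\partial X$. Cut each path off after that link.

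Merge $X$ at $s_k$, and measure the new layout by distances under $u$. Let $e\in\partial X$, and let its path $P$ start at $i\in B$. The potential changes only on the first link of $P$, and by at most $D_k-\pi_k(i)$. Since $u\le w$, the distance from $s_k$ to $i$ under $u$ is at most $\pi_k(i)$. So the new length of $e$ is at most

$$\pi_k(i)+u(P)\le u'(P)+D_k.$$

A link with no end in $X$ lies on none of the shortened paths. The potential does not change along it, so its length is at most its cost under $u'$. The new layout thus has length at most $u'\cdot y+cD_k$. Apply Lemma 1 with costs $u$. □

Given $0<\varepsilon\le1$, the algorithm is as follows.

1. Number the commodities so that $d_1\le\dots\le d_K$, and let $J_j=\{1,\dots,j\}$.
2. Find the least $h\ge0$ such that $h=K$ or $d_{h+1}/C\ge(b(J_h)+1)/\varepsilon$.
3. Solve the instance $J_h$ exactly by Theorem 2.
4. For each $k>h$, add $\lceil d_k/C\rceil$ batches along a shortest path from $s_k$ to $t_k$.

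**Theorem 3** *This algorithm returns a feasible solution of cost at most $(1+\varepsilon)OPT$, and $b(J_h)<(5/\varepsilon)^K$. Hence, for every fixed $K$, problem* **CMC** *with arbitrary demands has a polynomial time approximation scheme.*

**Proof**

Feasibility is clear. For $j<h$, the choice of $h$ gives

$$b(J_{j+1})+1\le b(J_j)+1+2\lceil d_{j+1}/C\rceil\le(3+2/\varepsilon)\,(b(J_j)+1).$$

So $b(J_h)+1\le(5/\varepsilon)^K$, and Step 3 takes polynomial time for fixed $K$ and $\varepsilon$.

Write $J=J_h$. Put $w^h=w$, and for $k>h$ put

$$w^k_{ij}=w_{ij}-\max_{h<l\le k}|\pi_l(i)-\pi_l(j)|.$$

Then $0\le w^k\le w$ and $w^{k-1}_{ij}\le w^k_{ij}+|\pi_k(i)-\pi_k(j)|$. Applying Lemma 5 for $k=h+1,\dots,K$ gives

$$OPT(J,w)\le OPT(J,w^K)+b(J)\sum_{k>h}D_k.\tag{4}$$

Let $y^*$ be optimal for the whole instance. It is feasible for $J$, so $w^K\cdot y^*\ge OPT(J,w^K)$. For $k>h$, every path from $s_k$ to $t_k$ has cost at least $\pi_k(t_k)-\pi_k(s_k)=D_k$ under $w-w^K$. Multiplying the capacity constraints by $w-w^K$ and summing gives $(w-w^K)\cdot y^*\ge\sum_{k>h}d_kD_k/C$. Thus

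$$OPT\ge OPT(J,w^K)+\sum_{k>h}\frac{d_k}{C}D_k.\tag{5}$$

By (4), (5) and the choice of $h$, the algorithm pays

$$
\begin{aligned}
OPT(J,w)+\sum_{k>h}\Big\lceil\frac{d_k}{C}\Big\rceil D_k&\le OPT+(b(J)+1)\sum_{k>h}D_k\\
&\le OPT+\varepsilon\sum_{k>h}\frac{d_k}{C}D_k\\
&\le(1+\varepsilon)OPT.\qquad\square
\end{aligned}
$$

## 4 An Exact Formulation

As in [12], we use one variable to select each form of solution, and flow variables to build its paths. Number the nodes $1,\dots,n$. For a layout $H\in\mathcal L$, including its placement, and nodes $q<j$, let $\delta^q_j(H)$ be the number of links whose ends are placed at $q$ and $j$. Put $\delta^q_q(H)=-\sum_{j>q}\delta^q_j(H)$, and $\delta^q_j(H)=0$ for $j<q$.

The variable $z_H$ selects layout $H$. The flow $f^q$ builds the paths from node $q$ to nodes with higher numbers.

**Reformulation CMC(R)**

$$\text{Min}\sum_{(i,j)\in A}w_{ij}y_{ij}$$

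subject to

$$
\begin{aligned}
\sum_i(f^q_{ij}-f^q_{ji})&=\sum_{H\in\mathcal L}\delta^q_j(H)\,z_H&&q,j\in N\\
\sum_{H\in\mathcal L}z_H&=1\\
y_{ij}&\ge\sum_q(f^q_{ij}+f^q_{ji})&&(i,j)\in A\\
f,z&\ge0.
\end{aligned}
$$

Apart from nonnegativity, there are $n^2+m+1$ constraints. There are $2nm+m+|\mathcal L|$ variables, and $|\mathcal L|=O(n^{F(b)})$ for fixed $b$.

### 4.1 Interpretation of dual variables and constraints

Since $y$ is unrestricted in sign, the multiplier of the constraint on arc $(i,j)$ equals $w_{ij}$. The dual then maximizes $\Theta$ subject to

$$
\begin{aligned}
\gamma^q_j-\gamma^q_i&\le w_{ij}&&q\in N,\text{ both directions of each arc}\\
\Theta&\le\sum_{q,j}\delta^q_j(H)\,\gamma^q_j&&H\in\mathcal L.
\end{aligned}
$$

The first constraints make each $\gamma^q$ a vector of shortest path potentials. The difference $\gamma^q_j-\gamma^q_q$ is then a price, at most $a(q,j)$, for a link between $q$ and $j$. The second constraints keep $\Theta$ at or below the total price of every layout.

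### 4.2 Integer Optimal Solutions

**Theorem 4** *For every $w\ge0$, the linear program* **CMC(R)** *has value $OPT$ and has an integer optimal solution whose vector $y$ is optimal for* **CMC***. Its projection onto $y$ is the convex hull of the feasible capacity vectors of* **CMC***. For fixed $b$, it can be constructed in polynomial time.*

**Proof**

Choose $H\in\mathcal L$ of length $OPT$, and set $z_H=1$. For each link, send one unit along a shortest path from its lower numbered end, and let $y$ be the total flow on each arc. This is an integer solution of cost $OPT$, and $y$ is feasible for **CMC** by Lemma 1.

Set $\gamma^q_j=a(q,j)$ and $\Theta=OPT$. The price of each layout is now its length, which is at least $OPT$. So these values are dual feasible, and both solutions are optimal.

The projection and the convex hull are rational polyhedra in the nonnegative orthant, and both are closed under increasing a coordinate. For the convex hull, this holds because there are finitely many minimal feasible vectors and batches can always be added. Neither polyhedron depends on $w$, and they have the same minimum for every $w\ge0$. Hence they are equal. The set $\mathcal L$ is listed as in the proof of Theorem 2. □

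## 5 Related Problems

For the Steiner forest problem, the degree of the polynomial in the running time need not grow with the number of terminals. The following theorem shows that capacities change this.

**Theorem 5** *Unless FPT = W[1], there is no computable function $g$ for which* **CMC** *can be solved in time $g(b)$ times a polynomial in the input length, or approximated within $1+\varepsilon$ in time $g(K,\varepsilon)$ times such a polynomial. This holds even if all arc costs are 1.*

**Proof**

In the multicoloured clique problem, a graph has vertex classes $V_1,\dots,V_q$, and we ask for a clique with one vertex in each class. This is W[1]-hard with parameter $q$ [6]. We may assume that $q\ge3$, that no edge lies inside a class, and that the set $E_{ij}$ of edges between any two classes is nonempty.

Build a graph $G$ with unit costs and four layers of nodes:

1. two terminals $o_i,o'_i$ for each class;
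2. the given vertices, with each vertex of $V_i$ adjacent to $o_i$ and $o'_i$;
3. a node for each given edge, adjacent to its two ends;
4. two terminals $\tau_{ij},\tau'_{ij}$ for each unordered pair of classes, adjacent to all nodes of $E_{ij}$.

Let $C=2(q-1)$. For all $i\ne j$, terminal $o_i$ sends 1 unit to each of $\tau_{ij}$ and $\tau'_{ij}$, and $o'_i$ sends $q-2$ units to each of them. The traffic is $C$ at each $o_i$, $\tau_{ij}$ and $\tau'_{ij}$, and $(q-2)C$ at each $o'_i$. So $b=2q(q-1)$ and $K=4q(q-1)$.

The total demand is $q(q-1)C$, and every route has at least three arcs. Hence $OPT\ge3q(q-1)$. We claim that equality holds if and only if the clique exists.

Given a clique $v_1,\dots,v_q$, route the traffic from $o_i,o'_i$ to $\tau_{ij},\tau'_{ij}$ through $v_i$ and the node of edge $v_iv_j$. Each arc $(o'_i,v_i)$ carries $(q-2)C$, and every other arc used carries $C$. No capacity is wasted, so the cost is $3q(q-1)$.

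Conversely, at this cost all installed capacity is used, and all flow follows routes of three arcs. Such a route has no terminal in its interior. So exactly one batch is installed at $o_i$, leading to some $v_i\in V_i$. Likewise, exactly one is installed at $\tau_{ij}$, leading to some $e_{ij}\in E_{ij}$. The routes from $o_i$ and $o_j$ to $\tau_{ij}$ show that $e_{ij}=v_iv_j$. So the $v_i$ form a clique.

This proves the first assertion. Costs are integers, so an approximation with $\varepsilon=1/(3q^2)$ also decides whether $OPT=3q(q-1)$. This proves the second. □

The proof of Theorem 1 uses the routing requirement in only two ways beyond Lemma 1's conversion of links into paths: $b_t$ links suffice at terminal $t$, and merging preserves feasibility. Theorems 1, 2 and 4 therefore also hold when the network must carry each of a given list of demand vectors, one at a time. In that case $b_t$ is the largest of its values over the list.

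The table collects the results for undirected graphs with one batch size, splittable flows and no flow costs.

| Commodities | Demands | Result | Source |
|---|---|---|---|
| Two | $r_1+r_2>C$, or some $d_k\le C$ | $O(n^2)$ | [12], Remark 1 |
| Two | All other demands | The three types of [12] can all be suboptimal | Example 1 |
| Fixed number | Total at most $C$ | Polynomial | [4] |
| Any number | $b$ fixed | Polynomial algorithm and exact formulation | Theorems 2, 4 |
| Fixed number | Arbitrary | Polynomial time approximation scheme | Theorem 3 |
| Part of the input | $b$ as parameter | W[1]-hard | Theorem 5 |

## 6 Conclusions

For undirected network loading with one batch size, splittable flows and no flow costs, the number of junctions needed in an optimal solution is bounded in terms of $b$ alone. This gives an exact polynomial algorithm and formulation when $b$ is fixed, and an approximation scheme for arbitrary demands when the number of commodities is fixed.

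The exponents are very large, so these results establish polynomial solvability and are not practical methods. We do not obtain an exact polynomial algorithm for unbounded demands, even for two commodities, and Example 1 shows that the algorithm proposed for that case in [12] is not exact.

## 7 References

[1] W.K. Allard and F.J. Almgren. The structure of stationary one dimensional varifolds with positive density. *Inventiones Math.* **34** (1976) 83–97.

[2] S. Chopra, I. Gilboa and S.T. Sastry. Source sink flows with capacity installation in batches. *Discrete Appl. Math.* **85** (1998) 165–192.

[3] J. Chuzhoy. On vertex sparsifiers with Steiner nodes. *Proc. STOC* (2012). arXiv:1204.2844.

[4] S.E. Dreyfus and R.A. Wagner. The Steiner problem in graphs. *Networks* **1** (1971) 195–207.

[5] A.E. Feldmann, A. Mukherjee and E.J. van Leeuwen. The parameterized complexity of the survivable network design problem. *Proc. SOSA* (2022). arXiv:2111.02295.

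[6] M.R. Fellows, D. Hermelin, F. Rosamond and S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoret. Comput. Sci.* **410** (2009) 53–61.

[7] T. Hamm, B.M.P. Jansen and F. Motiei. Parameterized complexity of power network design: coordinating cable placement is hard. arXiv:2606.25859 (2026).

[8] T.C. Hu. Multi-commodity network flows. *Operations Research* **11** (1963) 344–360.

[9] R. Krauthgamer and R. Mosenzon. Exact flow sparsification requires unbounded size. *Proc. SODA* (2023). arXiv:2207.07363.

[10] T.L. Magnanti, P. Mirchandani and R. Vachani. The convex hull of two core capacitated network design problems. *Math. Programming* **60** (1993) 233–250.

[11] N. Robertson and P.D. Seymour. Graph minors XXIII. Nash-Williams' immersion conjecture. *J. Combin. Theory Ser. B* **100** (2010) 181–205.

[12] T. Sastry. An exact formulation and algorithm for two commodity capacitated network design. Working Paper 99-10-09, Indian Institute of Management, Ahmedabad (1999).

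[13] T. Sastry. A characterization of the two-commodity network design problem. *Networks* **36** (2000) 9–16.

[14] P.D. Seymour. Criticality for multicommodity flows. *J. Combin. Theory Ser. B* **110** (2015) 136–179.
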